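# The Approximability of Query Recommendation under Arbitrary Fixed Response Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search engine shows up to $k$ suggestions at each query and wants to maximize the expected utility of the whole session. Anagnostopoulos, Becchetti, Castillo and Gionis formulated this problem, allowed the suggestions to interact, and left its approximability open. We determine it for a broad class of interactions. Each user has a fixed number of disjoint lists of queries, and she reacts in an arbitrary way to which of these lists the suggestions meet. Her response need not be rational, monotone or submodular, and it may divert her from her own reformulation.

Fix any finite family of such response rules. Assume that weights are bounded and that sessions either have bounded length or end with constant probability at every step. We give a polynomial-time algorithm whose worst-case guarantee, as a function of the optimum, is the best possible up to an arbitrarily small additive error, unless P = NP. The guarantee is described by a variational problem on Poisson variables. For a single step, we derive a complete classification of the rules under which click probability has a constant-factor approximation, up to additive error. We also place the approximability of cardinality-constrained assortment optimization under ranking preferences, with price ratio $R$, between $\ln R+1$ and $\ln R+4$.

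**Categories and Subject Descriptors**

H.3.3 [**Information Systems**]: Information Search and Retrieval; F.2.2 [**Theory of Computation**]: Nonnumerical Algorithms and Problems

## 1. INTRODUCTION

The suggestions on a results page affect one another. A user who submits "`jaguar`" and would have clicked "`jaguar dealers`" may click "`jaguar pictures`" if both are shown. Another user ignores the suggestions once too many of them look relevant. A third was about to type a valuable query and is drawn to a worse one. Each of these effects changes the remainder of the session.

Anagnostopoulos et al. [1] model suggestions as perturbations of a random walk on the query-flow graph [5]. Their perturbation may depend on the entire set of suggestions, which we call the *slate*. They prove that choosing the slates is NP-hard and analyze a greedy algorithm for a single query with non-interacting suggestions. They name the approximation of the general multi-step problem as their hardest theoretical question.

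A completely unrestricted perturbation can hide a single useful slate, so some structure is needed. The usual course is to choose one model of user choice and analyze it separately. We prove one theorem that gives matching upper and lower bounds for every model in a large class. It has three ingredients.

- First, we define *miniatures*, which are idealized instances with two values. The *planted value* is what a perfectly coordinated slate earns. The *Poisson value* is the most that a slate of independent samples earns.
- Second, we show that every miniature yields a hardness result: it is NP-hard to tell instances that attain its planted value from instances that do not exceed its Poisson value, up to any fixed additive error (Theorem 5.1).
- Last, we give an algorithm that either solves its input exactly or returns slates together with a miniature. The planted value of this miniature is almost as large as the optimum, and the slates earn almost its Poisson value (Theorem 5.2).

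Thus every loss of the algorithm comes with a proof that the same loss is unavoidable in the worst case. The only complexity assumption is P ≠ NP.

**Assumptions.** As in [1], behavior is Markovian and known. The response rules, the number of lists per user, and the bound on session length or termination probability are constants. The graph, the lengths of the lists and $k$ belong to the input. The degree of the polynomial running time depends on these constants and on the accuracy, and we make no claim of practical efficiency.

**Applications.** Section 6 evaluates the guarantee in three single-step problems. It gives the classification of response rules, a closed-form threshold for complementary suggestions, and the bounds for assortment optimization.

**Roadmap.** Section 2 reviews related results. Sections 3 and 4 define the model, the problem and miniatures. Section 5 states the main theorems, Section 6 gives their explicit consequences, and Section 7 lists open questions. Proofs are in the appendix.

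## 2. PREVIOUS WORK

**Recommendations over a session.** When links act independently, optimizing them reduces to a tractable Markov decision process, as Fercoq et al. [10] show for PageRank. Ie et al. [12] decompose slate values into item values and optimize slates under particular choice models. Rohwedder and Zenklusen [17] approximate decision processes with a submodular reward on the trajectory. In their problem the difficulty lies in the reward, whereas in ours it lies in the choice of each action.

**Assortment optimization.** One step with rational users is the assortment problem under ranking preferences. Aouad et al. [2] show that it is hard to approximate within $O(\log^{1-\epsilon}R)$, where $R$ is the ratio of the extreme prices. Without a size limit, revenue-ordered assortments achieve $1+\ln R$, and Berbeglia and Joret [4] show that this analysis is tight. Combining their argument with greedy coverage gives $\frac{e}{e-1}(1+\ln R)$ under a size limit. The lower-bound example in Theorem 6.3 is modeled on theirs.

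**Coverage problems.** Our reduction descends from Feige's multi-prover reduction for maximum coverage [7]. Poisson variables describe tight thresholds for concave coverage objectives in the work of Dudycz et al. [6] and Barman, Fawzi and Fermé [3]. Lists that a good solution must avoid appear in the hardness of agnostically learning disjunctions [9].

Our payoffs are neither monotone nor concave, so a slate might gain by spending its budget unevenly. We prevent this with a mixing property of the proof system, in the spirit of Holmerin and Khot [11]. We obtain it from dummy coordinates, a device of Feige and Kilian [8], and combine it with a random number of provers.

**Generic optimality theorems.** Raghavendra [14] shows that one semidefinite relaxation is optimal for every constraint satisfaction problem of bounded arity, assuming the Unique Games Conjecture. The idea of rounding by compressing the input into a small gap instance is due to Raghavendra and Steurer [15]. Vondrák [18] turns symmetric examples into oracle lower bounds for submodular maximization. Our theorem has a similar form. It concerns lists of unbounded length, a cardinality constraint and many steps, and it needs only linear programming and NP-hardness.

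## 3. USER-BEHAVIOR MODEL

### 3.1 Queries and users

Let $V$ be the set of queries and $t\notin V$ the end of the session. Each query has a weight $w(q)\in[-1,1]$. At every visit to $q$, a user type $u$ is drawn afresh from a finite list attached to $q$, with probability $p_u$. The engine does not see the type. A type consists of:

- pairwise disjoint ordered lists $L_{u,1},\dots,L_{u,A}\subseteq V$, called her *interests*, some of which may be empty;
- her *own reformulation* $d_u\in V\cup\{t\}$;
- a response rule $r_u$.

### 3.2 Response rules

A slate $Q$ *represents* interest $a$ if $Q\cap L_{u,a}\neq\emptyset$. A *response rule* assigns to each $P\subseteq[A]$ a probability distribution on $P\cup\{\mathsf{own},\mathsf{quit}\}$. The user applies her rule to the set $P$ of represented interests. On outcome $a$ she moves to the first query of $L_{u,a}$ that belongs to $Q$. On $\mathsf{own}$ she moves to $d_u$, and on $\mathsf{quit}$ she moves to $t$.

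The transition probabilities under the empty slate form the query-flow graph. Their change under $Q$ is the perturbation $\rho_{q,\cdot}(Q)$ of [1].

**Examples.** Let $A=1$ and let the user click whenever her interest is represented. This is the general random-utility model, in which her list holds the suggestions that she prefers to $d_u$. We call such users *rational*. Lists of length one give non-interacting suggestions.

A user who clicks only when exactly one interest is represented shows choice overload. A user who clicks only when all interests are represented treats suggestions as complements. An interest that is never clicked but changes the choice among the others acts as a decoy.

## 4. PROBLEM STATEMENT

### 4.1 Objective functions

We use the two utilities of [1]: the *sum* of the weights along the session, and the weight of the *last* query. A *table* assigns a slate of at most $k$ queries to every query. Let $\mathrm{OPT}(q)$ be the largest expected utility of a session that starts at $q$.

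For $f:V\to\mathbb R$, let $B_q(Q,f)$ be the value of showing $Q$ at $q$ when the next query $q'$ is worth $f(q')$:

- for the sum utility, $B_q(Q,f)=w(q)+\mathbf E[f(q')]$, with $f(t)=0$;
- for the last-query utility, $B_q(Q,f)=\mathbf E[f(q')]$, with $f(t)=w(q)$.

### 4.2 Problem input

All numerical data are rational. A *setting* fixes:

- the utility, the number $A$, and a finite set of rules that includes the rule that always quits;
- a set of allowed weights in $[-1,1]$;
- a set of allowed frequency vectors for the rules at a query, including the vector in which everybody always quits;
- either an integer $h\ge1$ such that no session can make more than $h$ reformulations, or a number $\delta>0$ such that every allowed vector gives frequency at least $\delta$ to always quitting.

An *instance* of the setting lists the queries, their weights, their user types and $k$. We may assume $k\le|V|$.

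By standard results [13], a single table attains $\mathrm{OPT}(q)$ for all $q$, even when history-dependent strategies are allowed. If each query is restricted to an explicit list of slates, the best table can be found by linear programming.

### 4.3 Miniatures

A *miniature* $G$ is a finite rooted tree with a weight at every node. A leaf of weight $w$ has $c(G)=s(G)=w$. Any other node has children $G_1,\dots,G_m$, *shares* $\kappa_j\ge0$ with $\sum_j\kappa_j=1$, and a finite list of users. Each child stands for a large set of queries of equal value.

An *assignment* is a map $\chi:[A]\to[m]\cup\{\bot\}$. It specifies which child, if any, represents each interest. A user $u$ of the node has a probability $p_u$, a rule $r_u$ and an own reformulation $d_u\in[m]\cup\{t\}$. She also has *rates* $y_u(a,j)\ge0$ and a distribution $z_u$ on assignments, subject to

$$z_u(a,j):=\Pr_{\chi\sim z_u}[\chi(a)=j]\le y_u(a,j),\qquad y_u(a,j)=0\ \text{ if }\kappa_j=0 .$$

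For $\theta\in\mathbb R^m$, let $\mathrm{val}_u(\chi,\theta)$ be her one-step value, computed as in Section 4.1 with the weight of the node. Here the represented interests are those with $\chi(a)\ne\bot$, outcome $a$ leads to child $\chi(a)$, and child $j$ is worth $\theta_j$. The **planted value** is

$$c(G)=\sum_u p_u\,\mathbf E_{\chi\sim z_u}\big[\mathrm{val}_u\big(\chi,(c(G_j))_j\big)\big].$$

Given *intensities* $\lambda\in\mathbb R_{\ge0}^m$, let each pair $(a,j)$ be *hit* independently with probability $1-e^{-\lambda_jy_u(a,j)}$. Let $\chi(a)$ be a child of least $\theta_j$ among those for which $(a,j)$ is hit, or $\bot$ if there is none. Put $\Phi(\lambda,\theta)=\sum_up_u\mathbf E[\mathrm{val}_u(\chi,\theta)]$. The **Poisson value** is

$$s(G)=\sup\Big\{\Phi\big(\lambda,(s(G_j))_j\big):\ \sum_j\kappa_j\lambda_j\le1\Big\}.$$

A miniature is *admissible* if its weights and rule frequencies are allowed by the setting and, when $h$ is specified, its depth is at most $h$. The *gap curve* of the setting is

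$$\alpha(c)=\inf\{s(G):\ G\text{ admissible},\ c(G)\ge c\}.$$

**FACT 4.1.** *(i) The maps $B_q(Q,\cdot)$ and $\Phi(\lambda,\cdot)$ are nondecreasing. Raising every coordinate by $\eta\ge0$ raises them by at most $\eta$.*

*(ii) If $|\theta_j|\le M-1$ for all $j$ and $0\le\xi\le\frac12$, then $|\Phi(\lambda,\theta)-\Phi((1-\xi)\lambda,\theta)|\le2MAm\xi$.*

PROOF. Both maps are a constant plus an average of coordinates, minima of coordinates and constants. This gives (i).

For (ii), note that $0\le e^{-(1-\xi)y}-e^{-y}\le\xi ye^{-(1-\xi)y}\le\xi$ for all $y\ge0$. The two sets of hit pairs can therefore be coupled to differ with probability at most $Am\xi$. All payoffs lie in $[-M,M]$. □

## 5. ALGORITHMS

### 5.1 Complexity

**THEOREM 5.1.** *Fix a setting, an admissible miniature $G$ and $\epsilon>0$. There is a polynomial-time reduction from SAT to instances of the setting, with a distinguished query $q_0$, such that:*

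- *if the formula is satisfiable, then $\mathrm{OPT}(q_0)\ge c(G)-\epsilon$;*
- *otherwise, $\mathrm{OPT}(q_0)\le s(G)+\epsilon$.*

The proof is in Appendix A. Each child is replaced by many queries, which encode the answers of provers. Consistent answers realize the distributions $z_u$. When consistent answers do not exist, every slate looks to a typical user like a Poisson sample that nearly respects the budget.

### 5.2 Multi-step query recommendations

The algorithm performs value iteration on two functions, a relaxed value $g$ and an achieved value $f$. In each round it divides the queries into constantly many cells $V_1,\dots,V_m$, on which both functions are nearly constant. Let $q_j$ be a representative of $V_j$, and replace each $d_u\in V$ by its cell. For each query $q$, the algorithm solves the following program over the user types of $q$:

$$\begin{aligned}
\mathrm{LP}(q):\quad\max\ \ &\sum_up_u\,\mathbf E_{\chi\sim z_u}\big[\mathrm{val}_u\big(\chi,(g(q_j))_j\big)\big]\\
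\text{s.t.}\ \ &z_u\text{ is a distribution on assignments},\\
&z_u(a,j)\le x(L_{u,a}\cap V_j),\qquad x\in\mathbb R_{\ge0}^V,\qquad x(V)=k .
\end{aligned}$$

It then samples a slate from $x$, trying all ways to divide the slots among the cells. Slates are compared by their *pessimistic value*

$$\Psi(Q)=\sum_up_u\,\mathrm{val}_u\big(\chi_u^Q,(f(q_j))_j\big).$$

Here $\chi_u^Q(a)$ is a cell of least $f(q_j)$ among those that meet $Q\cap L_{u,a}$, or $\bot$ if there is none.

```
Algorithm MSQR-Poisson
Require: an instance; constants T, eta, k0 (Appendix B)
 1: if k < k0 then return an optimal table over all slates
 2: f = g = w
 3: repeat T times
 4:    form cells by the pair (floor(g/eta), floor(f/eta))
 5:    for each query q do
 6:       solve LP(q); g'(q) = its value
 7:       for each (n_1,...,n_m) with sum at most k do
 8:          draw n_j queries from V_j in proportion to x,
             derandomized by conditional expectations of Psi
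 9:       record the slate Q of largest Psi; f'(q) = B_q(Q,f)
10:    f = f'; g = g'
11: return the best table that uses only recorded slates
```

**Figure 1: Algorithm for multi-step query recommendation.**

**THEOREM 5.2.** *Fix a setting and $\epsilon>0$. For suitable constants, `MSQR-Poisson` runs in deterministic polynomial time. Let $\mathrm{ALG}(q)$ be the value of its table from $q$. Either the table is optimal, or for every query $q$ there is an admissible miniature $G$ with*

$$c(G)\ge\mathrm{OPT}(q)-\epsilon\qquad\text{and}\qquad s(G)\le\mathrm{ALG}(q)+\epsilon .$$

The proof is in Appendix B. Together, the two theorems give our main result.

**THEOREM 5.3.** *Fix a setting and $\epsilon>0$.*

*(a) A polynomial-time algorithm finds a table such that, for every query $q$,*

$$\mathrm{ALG}(q)\ge\min\big\{\mathrm{OPT}(q),\ \alpha(\mathrm{OPT}(q)-\epsilon)-\epsilon\big\}.$$

*(b) Let $\alpha(c)$ be finite. Unless P = NP, no polynomial-time algorithm finds a table of value at least $\alpha(c)+\epsilon$ from $q$ whenever $\mathrm{OPT}(q)\ge c-\epsilon$.*

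PROOF. Part (a) follows from Theorem 5.2 and the definition of $\alpha$.

For (b), choose an admissible $G$ with $c(G)\ge c$ and $s(G)\le\alpha(c)+\epsilon/3$, and apply Theorem 5.1 with error $\epsilon/3$. The value of a table can be computed in polynomial time, so such an algorithm would decide SAT. □

## 6. SINGLE-STEP QUERY RECOMMENDATIONS

By Theorem 5.3, approximability can be determined by studying miniatures, with no further reductions. We give three examples, proved in Appendix C.

### 6.1 Maximizing the click probability

Take $h=1$, unit weights and the sum utility. Allow one rule that never chooses $\mathsf{own}$, together with the rule that always quits, in any proportion. Let $\varphi(P)$ be the probability that the first rule clicks when $P$ is represented, so $\varphi(\emptyset)=0$. The utility is one plus the click probability. The gap curve for clicks is therefore $\beta(c)=\alpha(1+c)-1$.

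**THEOREM 6.1.** *Consider the following condition.*

*(E) Whenever $\varphi(S)=0<\varphi(P)$, some $a\in P$ satisfies $\varphi(S\cup\{a\})>0$.*

*If (E) holds, then $\beta(c)\ge\varphi_0e^{-A}c$, where $\varphi_0$ is the least positive value of $\varphi$. The click probability then has a constant-factor approximation, up to any fixed additive error. If (E) fails, approximating it within any constant factor is NP-hard.*

Rational users satisfy (E). For $A\ge2$, the overloaded and complementary users of Section 3.2 violate it. For complementary users we can give the entire curve.

**THEOREM 6.2.** *Suppose that users click exactly when all $A$ interests are represented. On $[0,1]$, the curve $\beta$ is the largest convex function below $(1-e^{-c})^A$. In particular, $\beta(c)=(1-e^{-c})^A$ for $A\ge3$.*

For $A=1$ the curve is $(1-1/e)c$, which recovers Feige's threshold [7].

### 6.2 Assortments of bounded size

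Now use the last-query utility. The initial query has weight $0$. Every other query has a weight in $[1/R,1]$ and ends the session. Users are rational and quit if they do not click. This is cardinality-constrained assortment optimization under ranking preferences.

**THEOREM 6.3.** *This problem has a randomized polynomial-time algorithm with expected value at least $\mathrm{OPT}/(\ln R+4)$. For every fixed $R\ge1$, achieving a constant factor smaller than $\ln R+1$ is NP-hard.*

## 7. CONCLUSIONS

In every setting of Section 4.2, linear programming followed by independent sampling attains the best worst-case guarantee for query recommendation. This holds up to an arbitrarily small additive error and assumes P ≠ NP. It covers both utilities of [1], respects the slot limit exactly, and places no condition on the individual response rules.

The curve $\alpha$ is given by a variational formula, and we have evaluated it only in special cases. Our hard instances use large $k$ and long lists, so better guarantees may be possible when lists are short. It is also open whether the degree of the running time can be made independent of $\epsilon$, and what happens when the number of interests grows with the input.

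## 8. REFERENCES

[1] Anagnostopoulos, A., Becchetti, L., Castillo, C., and Gionis, A. An optimization framework for query recommendation. In *Proc. WSDM* (2010).

[2] Aouad, A., Farias, V., Levi, R., and Segev, D. The approximability of assortment optimization under ranking preferences. *Operations Research 66*, 6 (2018), 1661–1669.

[3] Barman, S., Fawzi, O., and Fermé, P. Tight approximation guarantees for concave coverage problems. In *Proc. STACS* (2021).

[4] Berbeglia, G., and Joret, G. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica 82* (2020). arXiv:1606.01371.

[5] Boldi, P., Bonchi, F., Castillo, C., Donato, D., Gionis, A., and Vigna, S. The query-flow graph: Model and applications. In *Proc. CIKM* (2008).

[6] Dudycz, S., Manurangsi, P., Marcinkowski, J., and Sornat, K. Tight approximation for proportional approval voting. In *Proc. IJCAI* (2020).

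[7] Feige, U. A threshold of ln n for approximating set cover. *J. ACM 45*, 4 (1998), 634–652.

[8] Feige, U., and Kilian, J. Two-prover protocols: Low error at affordable rates. *SIAM J. Comput. 30*, 1 (2000).

[9] Feldman, V., Gopalan, P., Khot, S., and Ponnuswami, A. K. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput. 39*, 2 (2009).

[10] Fercoq, O., Akian, M., Bouhtou, M., and Gaubert, S. Ergodic control and polyhedral approaches to PageRank optimization. *IEEE Trans. Automatic Control 58*, 1 (2013).

[11] Holmerin, J., and Khot, S. A new PCP outer verifier with applications to homogeneous linear equations and max-bisection. In *Proc. STOC* (2004).

[12] Ie, E., et al. Reinforcement learning for slate-based recommender systems: A tractable decomposition and practical methodology. arXiv:1905.12767 (2019).

[13] Puterman, M. L. *Markov Decision Processes.* Wiley, 1994.

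[14] Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? In *Proc. STOC* (2008).

[15] Raghavendra, P., and Steurer, D. How to round any CSP. In *Proc. FOCS* (2009).

[16] Raz, R. A parallel repetition theorem. *SIAM J. Comput. 27*, 3 (1998), 763–803.

[17] Rohwedder, L., and Zenklusen, R. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539 (2026).

[18] Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput. 42*, 1 (2013).

## APPENDIX

## A. NP-HARDNESS

We use two published results. Consider formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. It is NP-hard to distinguish satisfiable formulas of this form from those in which every assignment violates a fixed positive fraction of the clauses [7].

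In the *clause–variable game*, the verifier chooses a uniform variable and a uniform clause containing it. One prover returns a satisfying assignment of the clause, and the other returns a value of the variable. They win if the answers agree. For formulas of the second kind, the $n$-fold parallel repetition of this game has value at most $\omega^n$, for an absolute constant $\omega<1$ [16].

**LEMMA A.1.** *Fix an integer $K^*\ge2$ and a rational $\zeta\in(0,1)$. From a SAT formula one can construct in polynomial time a set $N$, alphabets $\Sigma,\Sigma'$ of constant size, and an explicit distribution on tuples $(v_i,\pi_i)_{i\le K^*}$, where $v_i\in N$ and $\pi_i:\Sigma\to\Sigma'$. The following hold for all $i\ne i'$.*

*(a) Each $v_i$ is uniform, and $\Pr[v_i=v_{i'}]\le2\zeta$. Every $F:N\to\mathbb R$ satisfies $\mathrm{Cov}(F(v_i),F(v_{i'}))\le\zeta\,\mathbf E[F(v_i)^2]$.*

*(b) If the formula is satisfiable, there is $\sigma:N\to\Sigma$ such that, in every tuple, all the values $\pi_i(\sigma(v_i))$ are equal.*

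*(c) Otherwise, $\Pr[\pi_i(\sigma(v_i))=\pi_{i'}(\sigma'(v_{i'}))]\le\zeta$ for all $\sigma,\sigma':N\to\Sigma$.*

PROOF. Convert the formula to the form above. Let $N$ be the set of $\ell$-tuples of clauses. A label specifies one of the seven satisfying assignments in each coordinate, and $\Sigma'=\{0,1\}^\ell$.

Generate the $\ell$ coordinates independently. With probability $\zeta$ a coordinate is *real*: choose a uniform variable and $K^*$ independent uniform clauses containing it, and let each $\pi_i$ read that variable. Otherwise choose $K^*$ independent uniform clauses, and let each $\pi_i$ output $0$ there. Property (b) is immediate.

In one coordinate, the transition matrix from the clause of $v_i$ to that of $v_{i'}$ is $(1-\zeta)J+\zeta J'$. Here $J$ is the uniform matrix and $J'$ is symmetric and stochastic. Its norm on mean-zero functions is at most $\zeta$, and the same holds for its $\ell$-th tensor power. This proves the covariance bound. Summing that bound over indicators of single elements gives $\Pr[v_i=v_{i'}]\le\zeta+1/|N|$, which is at most $2\zeta$ for large $\ell$.

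For (c), condition on the set $I$ of real coordinates and on all clauses in the other coordinates. Given the variables in $I$, the vertices $v_i$ and $v_{i'}$ are independent. Thus $\sigma$ defines a strategy for the clause prover, and $\pi_{i'}(\sigma'(v_{i'}))$ defines a randomized strategy for the variable prover. They agree with probability at most $\omega^{|I|}$. Averaging over $I$ gives $(1-\zeta+\zeta\omega)^\ell$, which is at most $\zeta$ for large constant $\ell$. □

**Proof of Theorem 5.1.** The constants hidden in $O(\cdot)$ depend only on $G$ and the setting.

**Parameters.** Let $D$ be a common denominator of all shares in $G$, and let $\xi\le\frac14$ be a small positive rational. Choose an integer $K_1$ larger than $1/\xi$ and than every rate in $G$. Put $K_{n+1}=\lceil K_n/\xi^4\rceil$. Let $\mathcal K$ consist of the first $\lceil\xi^{-2}\rceil$ of these numbers, and let $K^*=\max\mathcal K$. Apply Lemma A.1 with

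$$\zeta=\frac{\xi}{4D^2(K^*)^4},$$

and set $k=D|N|$.

**Queries.** Every query has a *kind*, which is a node of $G$. Queries of the same kind have that node's weight and the same user types. Create one designated query of each kind, and let $q_0$ be that of the root. At leaf kinds everybody quits.

Fix an internal node with children $G_1,\dots,G_m$. For each $j$, each $o\in[D\kappa_j]$, each $v\in N$ and each label $\tau\in\Sigma$, create a query $(j,o,v,\tau)$ of kind $G_j$. The queries with the same $(j,o,v)$ form a *block*. The node has exactly $k$ blocks. Children with $\kappa_j=0$ have no blocks and are omitted whenever we refer to blocks.

**Users.** A user type for this node is generated as follows.

1. Draw a user $u$ of the node. Keep her rule, and send her own reformulation to the corresponding designated query, or to $t$.
2. Independently, draw $K$ uniformly from $\mathcal K$ and a tuple from Lemma A.1. Keep its first $K$ positions. For all $i\le K$ and all $j$, draw independent uniform indices $o_{ij}\in[D\kappa_j]$.
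3. Independently for each $b\in\Sigma'$, form a set $H_b\subseteq[A]\times[m]\times[K]$ in two independent parts.
   - Draw $\chi\sim z_u$. For each $a$ with $\chi(a)\ne\bot$, draw an independent uniform position $i$ and insert $(a,\chi(a),i)$.
   - For each $(a,j)$ independently, with probability $(y_u(a,j)-z_u(a,j))/K$, insert $(a,j,i)$ for *all* $i\le K$.
4. Put $(j,o_{ij},v_i,\tau)$ in list $a$ whenever $(a,j,i)\in H_{\pi_i(\tau)}$. A query placed in several lists is kept only in the first. Order each list by increasing $s(G_j)$.

There are polynomially many types. The weights, rule frequencies and depth are those of $G$, so the instance belongs to the setting.

For $\theta\in\mathbb R^m$, write $B(Q,\theta)$ for the one-step value at this node when queries of kind $G_j$ are worth $\theta_j$. Write $G'$ for the miniature rooted at the node.

**Satisfiable formulas.** Take $\sigma$ from Lemma A.1(b), and show the $k$ queries $(j,o,v,\sigma(v))$. Except with probability $\xi$, the vertices $v_i$ are distinct. All displayed labels in the sampled blocks project to one $b\in\Sigma'$.

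Except with probability $O(1/K)$, the second part of $H_b$ is empty and its first part uses distinct positions. In that case list $a$ meets the slate in exactly one query, of kind $G_{\chi(a)}$, or in none if $\chi(a)=\bot$. Since $\chi\sim z_u$,

$$B\big(Q,(c(G_j))_j\big)\ge c(G')-O(\xi).\tag{1}$$

**Unsatisfiable formulas.** Fix any slate $Q$ with $|Q|\le k$. Let $Q_{ij}$ be the set of labels displayed in block $(j,o_{ij},v_i)$. Define

$$X_i=\sum_j\kappa_j|Q_{ij}|,\qquad\lambda_j=\frac1K\sum_{i\le K}|\pi_i(Q_{ij})| .$$

The law of $X_i$ depends on neither $i$ nor $K$. Moreover $\mathbf E X_i\le|Q|/(D|N|)\le1$.

*Step 1: the budget is concentrated.* We claim that, except with probability $4\xi$,

$$\sum_j\kappa_j\lambda_j\le\frac1K\sum_{i\le K}X_i\le1+2\xi.\tag{2}$$

The first inequality always holds. For the second, split the terms by size.

By Markov's inequality and a union bound, some $X_i$ exceeds $K/\xi$ with probability at most $\xi$.

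The intervals $(\xi^3K,K/\xi]$ are disjoint for different $K\in\mathcal K$. Averaged over $K$, the terms in this interval therefore contribute at most $1/|\mathcal K|\le\xi^2$ to the expectation of $\frac1K\sum_i X_i$. They contribute more than $\xi$ with probability at most $\xi$.

Finally, fix $K$ and let $X_i'=X_i\mathbf 1[X_i\le\xi^3K]$. Then $\mathbf E X_i'\le1$ and $\mathbf E[(X_i')^2]\le\xi^3K$. The indices $o_{ij}$ are independent, so Lemma A.1(a), applied to $F(v)=\mathbf E[X_i'\mid v_i=v]$, bounds each covariance by $\zeta\xi^3K\le\xi^3$. The average of the $X_i'$ has variance at most $2\xi^3$. By Chebyshev's inequality it exceeds $1+\xi$ with probability at most $2\xi$. This proves (2).

Every positive share is at least $1/D$. Hence (2) implies $\sum_{i,j}|Q_{ij}|\le2DK$.

*Step 2: different positions have disjoint projections.* Fix $K$ and the indices $o_{ij}$. For each position $i$, the set $\bigcup_jQ_{ij}$ is then a function of $v_i$. Choose $2DK^*$ labelings that enumerate this set whenever its size is at most $2DK^*$.

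Apply Lemma A.1(c) to every pair of these labelings. The probability that (2) holds and two positions have displayed labels with a common projection is at most $(K^*)^2(2DK^*)^2\zeta=\xi$.

Call an outcome of generation step 2 *good* if (2) holds, there is no such common projection, and the $v_i$ are distinct. It is good with probability at least $1-6\xi$.

*Step 3: the hits are nearly independent.* Fix a good outcome and a user $u$. At most $2DK$ elements $b$ are projections of displayed labels, and each comes from a unique position $i(b)$. For these $b$, put

$$J_b=\{j:b\in\pi_{i(b)}(Q_{i(b),j})\},\qquad H_b'=\{(a,j):j\in J_b,\ (a,j,i(b))\in H_b\}.$$

The sets $H_b'$ are independent. For $j\in J_b$, the pair $(a,j)$ belongs to $H_b'$ with probability $y_u(a,j)/K+O(K^{-2})$. Two distinct pairs both belong to it with probability $O(K^{-2})$, because this requires two independent choices, each of probability $O(1/K)$.

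It follows that $H_b'$ is within $O(K^{-2})$, in total variation, of a set that contains each $(a,j)$ with $j\in J_b$ independently with probability $1-e^{-y_u(a,j)/K}$. Exactly $K\lambda_j$ elements $b$ have $j\in J_b$. Summing the errors, $\bigcup_bH_b'$ is within $O(1/K)$ of the set of hit pairs in the definition of $\Phi(\lambda,\cdot)$.

Except with probability $O(1/K)$, every $H_b'$ has at most one element. No displayed query was then placed in two lists. So list $a$ contains a displayed query of kind $G_j$ exactly when $(a,j)\in\bigcup_bH_b'$. Its first displayed query has the least $s(G_j)$ among these.

Generation step 2, and hence $\lambda$, is independent of $u$. Given a good outcome, the one-step value is therefore at most $\Phi(\lambda,(s(G_j))_j)+O(\xi)$. By (2), the intensities $(1-2\xi)\lambda$ are feasible. Fact 4.1(ii) now gives, for every $Q$,

$$B\big(Q,(s(G_j))_j\big)\le s(G')+O(\xi).\tag{3}$$

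**Conclusion.** At a leaf kind, the optimum equals the weight. Induct towards the root using Fact 4.1(i). For a satisfiable formula, (1) gives $\mathrm{OPT}(q_0)\ge c(G)-O(\xi)$. For an unsatisfiable one, (3) gives $\mathrm{OPT}(q_0)\le s(G)+O(\xi)$. Take $\xi$ small enough. □

## B. ANALYSIS OF THE ALGORITHM

**Proof of Theorem 5.2.** If the setting specifies $h$, take $T=h$. Otherwise choose $T\ge1$ with $(2/\delta)(1-\delta)^T\le\epsilon/2$.

In either case, $T$ rounds of exact value iteration, started at $w$, end within $\epsilon/2$ of the optimum. In the first case they are exact. In the second, the Bellman operator contracts by $1-\delta$ and all values have magnitude at most $1/\delta$. The same holds when the slates are restricted.

We may assume that $\epsilon$ is rational and at most $1$. Set

$$M=T+1,\quad\eta=\frac{\epsilon}{4T},\quad\bar m=\Big(\frac{2M}{\eta}+2\Big)^2,\quad\xi=\frac{\eta}{4MA\bar m},\quad k_0=\frac{4M}{\eta\xi^2}.$$

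If $k<k_0$, there are polynomially many slates and line 1 returns an optimal table. Assume $k\ge k_0$.

Let $f_\ell,g_\ell$ be the functions after $\ell$ rounds. Their values have magnitude at most $\ell+1$, so there are at most $\bar m$ cells. Consider a query $q$ in round $\ell+1$.

**The relaxation.** Any slate $Q$ gives a feasible solution of $\mathrm{LP}(q)$. Let $x$ be its indicator, with the unused mass placed arbitrarily. Concentrate $z_u$ on the assignment that records the cell of her first displayed query in each list. Since $g_\ell$ varies by at most $\eta$ on a cell,

$$g_{\ell+1}(q)\ge\max_QB_q(Q,g_\ell)-\eta.\tag{4}$$

**The miniature.** Let $G_0(q)$ be a leaf of weight $w(q)$. Define $G_{\ell+1}(q)$ to have weight $w(q)$, children $G_\ell(q_j)$, and the users of $q$. Take the distributions $z_u$ from the optimal solution of $\mathrm{LP}(q)$, and put

$$\kappa_j=x(V_j)/k,\qquad y_u(a,j)=x(L_{u,a}\cap V_j).$$

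These miniatures are admissible. By induction, $c(G_\ell(q))=g_\ell(q)$ for all $\ell$ and $q$.

**The rounding.** Let $\theta_j=f_\ell(q_j)$, and fix any $\lambda$ with $\sum_j\kappa_j\lambda_j\le1$. For the analysis, let the counts $n_j$ be independent Poisson variables with means $(1-\xi)k\kappa_j\lambda_j$. Draw $n_j$ queries from $V_j$, with replacement and in proportion to $x$.

For a fixed user, the sets $L_{u,a}\cap V_j$ are disjoint. They therefore receive independent Poisson numbers of draws, with means $(1-\xi)\lambda_jy_u(a,j)$. Repeated draws do not affect which sets are met, so

$$\mathbf E\,\Psi(Q)=\Phi((1-\xi)\lambda,\theta)\ge\Phi(\lambda,\theta)-\eta/2,$$

by Fact 4.1(ii).

The total $\sum_jn_j$ has mean at most $(1-\xi)k$ and variance at most $k$. It exceeds $k$ with probability at most $1/(\xi^2k)\le\eta/(4M)$. Since $|\Psi|\le M$, some fixed vector of counts with sum at most $k$ has expected pessimistic value at least $\Phi(\lambda,\theta)-\eta$.

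The algorithm tries all such vectors, with $n_j=0$ when $\kappa_j=0$. There are at most $(k+1)^m$ of them. For each, it fixes the draws one at a time without decreasing the conditional expectation of $\Psi$.

These expectations can be computed exactly in polynomial time. A user has at most $2^{Am}$ patterns of met sets, and different cells are independent. Within $V_j$, the probability that $n$ further draws avoid a set $S$ of interests is

$$\Big(1-\sum_{a\in S}\frac{y_u(a,j)}{k\kappa_j}\Big)^n .$$

Inclusion–exclusion gives the probability of every pattern.

In the actual instance the same interests are represented as in $\Psi$, and each destination is worth at least its pessimistic value minus $\eta$. The recorded slate thus satisfies $B_q(Q,f_\ell)\ge\Psi(Q)-\eta$. As $\lambda$ was arbitrary,

$$f_{\ell+1}(q)\ge\sup_\lambda\Phi(\lambda,\theta)-2\eta,\tag{5}$$

where the supremum is over feasible intensities.

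**Conclusion.** By (4) and Fact 4.1(i),

$$c(G_T(q))=g_T(q)\ge\mathrm{OPT}(q)-\epsilon/2-T\eta\ge\mathrm{OPT}(q)-\epsilon .$$

By (5) and Fact 4.1(i), induction gives $s(G_\ell(q))\le f_\ell(q)+2\ell\eta$.

The function $f_T$ is at most the result of $T$ rounds of exact value iteration over the recorded slates. Hence $f_T(q)\le\mathrm{ALG}(q)+\epsilon/2$, and so $s(G_T(q))\le\mathrm{ALG}(q)+\epsilon$.

There are constantly many rounds, and each takes polynomial time on rational data. □

## C. SINGLE-STEP QUERY RECOMMENDATIONS

**Proof of Theorem 6.1.** Assume (E). In any miniature, take all intensities equal to $1$. For a user who follows the nontrivial rule, put $y_a=\sum_jy_u(a,j)$ and $S=\{a:y_a\ge1\}$. Her interests are represented independently with probabilities $1-e^{-y_a}$.

The represented set equals $S$ with probability at least $e^{-A}$. For $a\notin S$, it equals $S\cup\{a\}$ with probability at least $e^{-A}y_a$.

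If $\varphi(S)>0$, she clicks with probability at least $\varphi_0e^{-A}$. Otherwise let $S'=\{a:\varphi(S\cup\{a\})>0\}$, which is disjoint from $S$. By (E), her planted click probability is at most $\sum_{a\in S'}y_a$. Her Poisson click probability is at least $\varphi_0e^{-A}$ times this sum. Summing over users proves the bound on $\beta$, and Theorem 5.3(a) gives the algorithm.

Now let $S,P$ violate (E). Take a miniature with one child and $n\ge2$ equally likely users, and fix a small rational $z>0$. User $i$ has rate $n^{2i}$ on $S$, rate $z$ on $P\setminus S$, and rate $0$ elsewhere. Her planted assignment represents $P$ with probability $z$ and nothing otherwise. The planted click probability is $z\varphi(P)$.

For any $\lambda\le1$, at most one user has $\lambda n^{2i}\in(1/n,n)$. A user below this interval has some interest represented with probability at most $A/n$. A user above it has all of $S$ represented, except with probability $Ae^{-n}$. She can then click only if at least two interests of $P\setminus S$ are represented.

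The Poisson click probability is therefore at most $A^2z^2+(2A+1)/n$. Taking $z$ small and then $n$ large makes its ratio to $z\varphi(P)$ arbitrarily small. Apply Theorem 5.1. □

**Proof of Theorem 6.2.** Let $\psi$ be the convex function in the statement. It is nonnegative and vanishes at $0$, so it is nondecreasing.

A user with planted click probability $z$ has $\sum_jy_u(a,j)\ge z$ for every $a$. At unit intensities she clicks with probability at least $(1-e^{-z})^A\ge\psi(z)$. Jensen's inequality gives $\beta\ge\psi$.

Conversely, take one child. Give a user rate $z$ on every interest, and let her planted assignment represent all interests with probability $z$ and none otherwise. Intensity $1$ is optimal and gives click probability $(1-e^{-z})^A$. Rational mixtures of two such users approximate every point on the graph of $\psi$, so $\beta\le\psi$.

Finally, $(1-e^{-z})^A$ is convex where $Ae^{-z}\ge1$. This includes $[0,1]$ when $A\ge3$. □

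**Proof of Theorem 6.3.** Rescale the positive weights to prices $\theta_v\in[1,R]$, and let $v$ range over the queries with a price.

**Upper bound.** Solve the linear program with one cell per query. It has polynomial size because $A=1$. Write $z_u(v)$ for the planted probabilities, and put

$$\kappa_v=x_v/k,\qquad \mu_v=\sum_up_uz_u(v),\qquad F(\theta)=\sum_{\theta_v\ge\theta}\mu_v .$$

The value of the program is $F(1)+\int_1^RF(\theta)\,d\theta$, and it is at least $\mathrm{OPT}$.

Let $\lambda$ be supported on $\{v:\theta_v\ge\theta\}$, with $\sum_v\kappa_v\lambda_v\le1$. Make $k$ independent draws, each returning $v$ with probability $\kappa_v\lambda_v$. By concavity, user $u$ clicks with probability at least

$$1-\exp\Big(-\sum_v\lambda_vz_u(v)\Big)\ge\sum_vz_u(v)(1-e^{-\lambda_v}).$$

The expected value is thus at least $\theta\sum_v\mu_v(1-e^{-\lambda_v})$.

For each threshold $\theta$ with $F(\theta)>0$, consider two vectors on $\{v:\theta_v\ge\theta\}$:

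$$\lambda_v=1\qquad\text{and}\qquad\lambda_v=\frac{\sqrt{\theta/\theta_v}}{C(\theta)},\quad\text{where } C(\theta)=\sum_{\theta_v\ge\theta}\kappa_v\sqrt{\theta/\theta_v}.$$

These vectors change only when $\theta$ crosses a price, so there are polynomially many. Use the one with the largest lower bound, and call this bound $s$.

The first vector gives $F(\theta)\le s'/\theta$, where $s'=s/(1-1/e)$. Consequently,

$$\sum_{\theta_v\ge\theta}\mu_v\sqrt{\theta_v/\theta}=F(\theta)+\int_\theta^R\frac{F(\tau)}{2\sqrt{\tau\theta}}\,d\tau\le\frac{2s'}{\theta}.$$

Since $e^{-\lambda}\le1/(e\lambda)$, the second vector gives

$$F(\theta)\le\frac s\theta+\frac{2s'C(\theta)}{e\,\theta}.$$

Also,

$$\int_1^R\frac{C(\theta)}{\theta}\,d\theta\le\sum_v\kappa_v\int_0^{\theta_v}\frac{d\theta}{\sqrt{\theta\theta_v}}\le2 .$$

Therefore

$$\mathrm{OPT}\le s\ln R+(1+4/e)s'\le(\ln R+3.91)\,s .$$

The slack between $3.91$ and $4$ absorbs the error from using rational approximations.

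**Lower bound.** The claim is vacuous for $R=1$. For $R>1$, take rational prices $1=\theta_0<\dots<\theta_m\le R$ and equal shares. User $j$ has probability $1/\theta_j-1/\theta_{j+1}$, where $1/\theta_{m+1}=0$. Her planted assignment is child $j$. Her rate is $1$ on children $0,\dots,j$ and $0$ on the others.

For any intensities, let $\nu_i=(1-e^{-\lambda_i})e^{-\sum_{l<i}\lambda_l}$. Every user $j\ge i$ moves to child $i$ with probability $\nu_i$, and these users have total probability $1/\theta_i$. The Poisson value is therefore at most $\sup_\lambda\sum_i\nu_i\le1$.

The planted value is $1+\sum_{j<m}(1-\theta_j/\theta_{j+1})$. It tends to $1+\ln R$ as the prices become dense in $[1,R]$. Theorem 5.1, applied to this miniature of depth one, produces assortment instances with the required gap. □
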